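# A finite-horizon proof of the optimality of iterative adaptive control for denumerable state average-cost Markov systems

Claude

*Autonomous unpublished manuscript*

Acosta-Abreu and Hernández-Lerma stated that nonstationary value-iteration, driven by consistent parameter estimates, yields an average-cost optimal policy. Their setting is a denumerable state model with bounded costs, compact action sets, continuous data and a uniform scrambling condition. This note gives a short, self-contained proof of that theorem. The policy is compared with a single value-iterate of fixed horizon, so the optimality equation is never needed. Their boundedness hypothesis on the solutions of that equation is dropped. Continuity is required only state by state, and the estimates need only converge in probability.

**Key Words.** Adaptive Markov decision processes, Average cost, Nonstationary value-iteration, Scrambling condition.

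## 1. Introduction

The subject of this note is Theorem 3.2 of Acosta-Abreu and Hernández-Lerma [1]. It concerns an adaptive policy related to the *nonstationary value-iteration* (NVI) scheme of Federgruen and Schweitzer [5]. At time $n$, the controller acts greedily for the $n$-th value-iterate of the currently estimated model. The proof in [1], like the later treatments known to me [3, 7, 8, 11], starts from a solution of the average-cost optimality equation and relies on the iterates converging to it.

The proof below needs neither the solution nor that convergence. An action that is greedy at horizon $n$ is almost greedy at a fixed horizon $m\le n$, with an error geometrically small in $m$. The $m$-th iterate of the true model then gives both a lower bound on the cost of every policy and a nearly equal upper bound on the cost of the NVI policy. Section 4 compares this argument with earlier ones and credits its ingredients.

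**The decision model.** The state space $S$ is denumerable. The action set $A$ and the parameter set $T$ are metric spaces. Each state $x$ has a nonempty set $A(x)\subset A$ of admissible actions, and $K=\{(x,a):x\in S,\ a\in A(x)\}$. When the parameter is $t\in T$, the pair $(x,a)\in K$ costs $c(x,a,t)$ and leads to state $y$ with probability $p(y|x,a,t)$.

Write $X_n$ and $A_n$ for the state and the action at time $n$. A policy $D$ selects $A_n\in A(X_n)$ measurably, and possibly at random, from the history $I_n=(X_0,A_0,\dots,X_n)$.

ASSUMPTION 1.1. There is $M>0$ such that $|c|\le M$ on $K\times T$.

Let $\theta\in T$ be the true parameter. Let $P_x^{D,\theta}$ and $E_x^{D,\theta}$ denote probability and expectation under $D$ with $X_0=x$, and put

$$J_N(D,\theta,x)=E_x^{D,\theta}\sum_{n=0}^{N}c(X_n,A_n,\theta),\qquad J(D,\theta,x)=\liminf_{N\to\infty}\frac{J_N(D,\theta,x)}{N+1}.$$

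DEFINITION 1.2. A policy $\hat D$ is *average-cost optimal* if $J(\hat D,\theta,x)\le J(D,\theta,x)$ for all policies $D$ and all $x\in S$.

**Statement of the problem.** The controller does not know $\theta$. The two tasks posed in [1] are (A) to find an optimal policy and (B) to compute its average cost iteratively. They are treated in Theorem 3.3 and Corollary 3.4.

## 2. Preliminaries

Assumption 1.1 and the next two assumptions are in force throughout.

ASSUMPTION 2.1. For each $x\in S$, the set $A(x)$ is compact, and the maps $(a,t)\mapsto c(x,a,t)\in\mathbb R$ and $(a,t)\mapsto p(\cdot|x,a,t)\in\ell^1(S)$ are continuous on $A(x)\times T$.

This is Assumption 2.1 of [1] with the suprema over $x$ removed. The scrambling condition is unchanged.

ASSUMPTION 2.2. There is $\varrho>0$ such that

$$\sum_{y\in S}\min\{p(y|x,f(x),t),\ p(y|x',f(x'),t)\}\ge\varrho$$

for all $x,x'\in S$, $t\in T$ and $f\in\prod_{z\in S}A(z)$.

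Decreasing $\varrho$ if necessary, assume $\varrho<1$, and set $\beta=1-\varrho$. For a bounded function $u$ on $S$, write

$$\operatorname{sp}u=\sup u-\inf u,\qquad p_tu(x,a)=\sum_{y\in S}p(y|x,a,t)\,u(y).$$

Assumption 2.2 is used only through the inequality

$$p_tu(x,a)-p_tu(x',a')\le\beta\operatorname{sp}u\qquad\text{for }(x,a),(x',a')\in K,\ x\ne x'. \tag{1}$$

To verify it, choose $f$ with $f(x)=a$ and $f(x')=a'$, and subtract from both transition laws their pointwise minimum. The two remaining measures have the same mass $\lambda\le\beta$. The left side of (1) is therefore at most $\lambda\sup u-\lambda\inf u$.

A first consequence is that the state cannot escape to infinity.

LEMMA 2.3. *For every policy $D$ and every $x\in S$,*

$$L:=\inf_{B\subset S\text{ finite}}\ \limsup_{n\to\infty}P_x^{D,\theta}(X_n\notin B)=0.$$

Proof. Let $B$ be finite and nonempty, and let $\eta>0$. Dini's theorem on the compact sets $A(y)$, $y\in B$, gives a finite set $G$ such that $p(S\setminus G|y,a,\theta)\le\eta$ for all $y\in B$ and $a\in A(y)$. For $y\notin B$, compare $y$ with a state of $B$ by applying (1) to the indicator of $S\setminus G$. This gives $p(S\setminus G|y,a,\theta)\le\eta+\beta$. Hence

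$$P_x^{D,\theta}(X_{n+1}\notin G)\le\eta+\beta\,P_x^{D,\theta}(X_n\notin B).$$

The upper limit of the left side is at least $L$. Since $B$ and $\eta$ are arbitrary, $L\le\beta L$, and so $L=0$. ■

## 3. The NVI adaptive policy

Starting from $v_{-1}=0$, define for $n\ge0$

$$q_n(x,a,t)=c(x,a,t)+\sum_{y\in S}p(y|x,a,t)\,v_{n-1}(y,t),\qquad v_n(x,t)=\min_{a\in A(x)}q_n(x,a,t).$$

The $v_n$ are the value-iterates of [1]. Put

$$\Delta_n=q_n-v_n\ge0,\qquad d_n=v_n-v_{n-1},\qquad \varepsilon_n=2M\beta^n/\varrho.$$

Thus $\Delta_n(x,a,t)$ is the amount by which the action $a$ fails to be greedy at horizon $n$.

LEMMA 3.1. (a) *The functions $|q_n|$ and $|v_n|$ are bounded by $(n+1)M$. For each $x$, the functions $q_n(x,\cdot,\cdot)$ and $v_n(x,\cdot)$ are continuous. In particular, the minima above are attained.*

(b) *For all $t\in T$ and $n\ge m\ge0$,*

$$\operatorname{sp}d_m(\cdot,t)\le\varepsilon_m,\qquad|\Delta_n-\Delta_m|\le\varepsilon_m,\qquad|d_n-d_m|\le\varepsilon_m .$$

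Proof. (a) Use induction on $n$; the bounds are immediate. If $(a',t')\to(a,t)$, the sum in the definition of $q_n$ changes by at most

$$nM\sum_y|p(y|x,a',t')-p(y|x,a,t)|+\sum_yp(y|x,a,t)\,|v_{n-1}(y,t')-v_{n-1}(y,t)|.$$

This tends to $0$ by Assumption 2.1 and dominated convergence. So $q_n(x,\cdot,\cdot)$ is continuous, and hence so is its minimum over the compact set $A(x)$.

(b) Fix $t$ and omit it from the arguments. We have $q_{n+1}-q_n=p_td_n$. If $a$ minimizes $q_n(x,\cdot)$ and $a'$ minimizes $q_{n+1}(x',\cdot)$, it follows that

$$d_{n+1}(x)\le p_td_n(x,a),\qquad d_{n+1}(x')\ge p_td_n(x',a'). \tag{2}$$

Subtracting these for $x\ne x'$ and using (1) gives $\operatorname{sp}d_{n+1}\le\beta\operatorname{sp}d_n$. Since $|d_0|\le M$, we obtain $\operatorname{sp}d_n\le2M\beta^n\le\varepsilon_n$.

The functions $d_n$ and $p_td_n$ take their values in $[\inf d_n,\sup d_n]$, and by (2) so does $d_{n+1}$. Therefore both $\Delta_{n+1}-\Delta_n=p_td_n-d_{n+1}$ and $d_{n+1}-d_n$ are at most $2M\beta^n$ in absolute value. Summing the geometric series finishes the proof. ■

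As in [1], let $f_n(x,t)$ be any minimizer of $q_n(x,\cdot,t)$ over $A(x)$ that is measurable in $t$.

DEFINITION 3.2. Let $\hat\theta_n=\hat\theta_n(I_n)$ be measurable $T$-valued estimators. The associated *NVI adaptive policy* $\hat D$ takes the actions $A_n=f_n(X_n,\hat\theta_n)$.

THEOREM 3.3. *Let Assumptions 1.1, 2.1 and 2.2 hold, and suppose that $\hat\theta_n\to\theta$ in $P_x^{\hat D,\theta}$-probability for each $x\in S$. Then, for every policy $D$ and every $x\in S$,*

$$\limsup_{N\to\infty}\frac{J_N(\hat D,\theta,x)}{N+1}\le J(D,\theta,x).$$

*In particular, $\hat D$ is average-cost optimal.*

The strongly consistent estimators of [1] converge almost surely, hence in probability. So this statement contains Theorem 3.2 of [1].

Proof. Fix $m\ge0$. Where the parameter is omitted, it equals $\theta$. By the definitions,

$$c(y,a)=\Delta_m(y,a)+d_m(y)+v_{m-1}(y)-p_\theta v_{m-1}(y,a).$$

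Evaluate this at $(X_n,A_n)$, take expectations under any policy $D$, and sum over $n$. The last two terms telescope, giving

$$J_N(D,\theta,x)=\sum_{n=0}^NE_x^{D,\theta}\big[\Delta_m(X_n,A_n)+d_m(X_n)\big]+v_{m-1}(x)-E_x^{D,\theta}v_{m-1}(X_{N+1}). \tag{3}$$

Since $\Delta_m\ge0$ and $v_{m-1}$ is bounded,

$$J(D,\theta,x)\ge\inf d_m\qquad\text{for every policy }D. \tag{4}$$

Now let $P$ and $E$ refer to $\hat D$. This policy makes $\Delta_n(X_n,A_n,\hat\theta_n)=0$, so Lemma 3.1(b) gives

$$\Delta_m(X_n,A_n,\hat\theta_n)\le\varepsilon_m\qquad(n\ge m).$$

Let $B\subset S$ be finite. By Lemma 3.1(a) and the compactness of the action sets, $\theta$ has an open neighbourhood $U$ such that

$$\Delta_m(y,a,\theta)\le\Delta_m(y,a,t)+\varepsilon_m\qquad(y\in B,\ a\in A(y),\ t\in U).$$

Since $\Delta_m\le2(m+1)M$ everywhere, it follows for $n\ge m$ that

$$E\,\Delta_m(X_n,A_n,\theta)\le2\varepsilon_m+2(m+1)M\,\big[P(X_n\notin B)+P(\hat\theta_n\notin U)\big].$$

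Let $n\to\infty$, and then take the infimum over $B$. Consistency and Lemma 2.3 yield $\limsup_nE\,\Delta_m(X_n,A_n,\theta)\le2\varepsilon_m$. By (3) and Lemma 3.1(b),

$$\limsup_{N\to\infty}\frac{J_N(\hat D,\theta,x)}{N+1}\le\sup d_m+2\varepsilon_m\le\inf d_m+3\varepsilon_m. \tag{5}$$

Combine (4) and (5), and let $m\to\infty$. ■

The same bounds solve problem (B), which is Corollary 3.3 of [1].

COROLLARY 3.4. *Under the hypotheses of Theorem 3.3, for all $x_0,x\in S$ and every sequence $\theta_n\to\theta$ in $T$,*

$$v_n(x_0,\theta_n)-v_{n-1}(x_0,\theta_n)\to J(\hat D,\theta,x).$$

Proof. By (4), (5) and Lemma 3.1(b), both $J(\hat D,\theta,x)$ and $d_m(x_0,\theta)$ lie in the interval of length $3\varepsilon_m$ with left endpoint $\inf d_m(\cdot,\theta)$. For $n\ge m$, Lemma 3.1(b) then gives

$$|d_n(x_0,\theta_n)-J(\hat D,\theta,x)|\le4\varepsilon_m+|d_m(x_0,\theta_n)-d_m(x_0,\theta)|.$$

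Let $n\to\infty$, using Lemma 3.1(a), and then let $m\to\infty$. ■

## 4. Related results and conclusions

**Earlier proofs.** The argument in [1] imports three results:

- the existence of a bounded solution of the optimality equation, with its verification theorem;
- the geometric convergence of value-iteration to that solution, from Federgruen and Tijms [6];
- continuity lemmas from [6] and from Kolonko [13].

It then normalizes the iterates at a reference state, passes to the limit along $\theta_n\to\theta$, and estimates Mandl's discrepancy function [14].

Hernández-Lerma [7], [8, Chapter 3] extended the theory to Borel spaces. The treatment in [8] solves the optimality equation by a span contraction and a fixed-point theorem, and assumes that the estimated transition laws converge uniformly over $K$. Hübner [11] placed NVI in a general class of adaptive schemes whose auxiliary functions converge to the true relative value. Cavazos-Cadena [3] studied a version of NVI under a Lyapunov condition, again through the optimality equation.

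Of this machinery, the present proof retains the one-step contraction estimate, the continuity of each iterate, and a telescoping sum. It uses no fixed point, relative value function or invariant distribution.

**Uniformity in the state.** Suppose that, as $t\to\theta$, the costs and the transition laws (in $\ell^1$) converge uniformly over $K$. The induction in Lemma 3.1(a) then gives $\Delta_m(\cdot,\cdot,t)\to\Delta_m(\cdot,\cdot,\theta)$ uniformly. One may take $B=S$ in the proof of Theorem 3.3 and omit Lemma 2.3 altogether.

The hypotheses printed in [1] do not imply this uniformity, because $\bigcup_xA(x)$ need not be relatively compact. The proof there asserts that

$$\sup_x|\phi(x,f_n(x,\theta_n),\theta)|\to0\qquad\text{whenever }\theta_n\to\theta,$$

where $\phi$ is the discrepancy function. The following example shows that this step can fail.

Take $S=\{1,2,\dots\}$, the discrete action space $A=\{0,1,\dots\}$, $A(x)=\{0,x\}$, $T=[0,1]$ and $\theta=0$. From every state-action pair, move to state $2$ with probability $t/2$ and to state $1$ otherwise. Set

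$$c(x,0,t)=\tfrac12,\qquad c(x,a,t)=\max\{1-at,0\}\quad(a\ge1).$$

All hypotheses of [1] hold. The function $\min_{a\in A(x)}c(x,a,t)$ is a bounded relative value function, and the frequency of visits to state $2$ yields strongly consistent estimators. Here $f_n(x,t)$ minimizes the one-step cost, and $\phi(x,a,0)=c(x,a,0)-\frac12$. For $\theta_n=1/n$ we get $f_n(n,\theta_n)=n$, so the supremum equals $\frac12$ for every $n\ge1$.

The example affects that step only. Lemma 2.3 is what allows the theorem to be proved under its hypotheses as printed.

**Sources of the ideas.** Inequality (1) is the classical ergodicity-coefficient bound of Dobrushin [4], and its application to value-iteration is standard [6, 8]. Bracketing the optimal average cost between $\inf d_m$ and $\sup d_m$ goes back to Odoni [15]. Identity (3) is Mandl's device [14], with a finite-horizon value in place of the relative value function. Error bounds for rolling-horizon policies in a known model were given by Hernández-Lerma and Lasserre [9] and by Alden and Smith [2]. Tightness under recurrence conditions is a classical theme; see Hordijk [10].

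Kara, Raginsky and Yüksel [12] also pass through a fixed finite horizon and dispense with uniformity in the state. They do so to prove continuity of the optimal cost and robustness of stationary policies designed for approximate models. The contribution here is to apply the bound $|\Delta_n-\Delta_m|\le\varepsilon_m$ directly to the actions of the adaptive policy, so that the whole optimality proof takes place at one fixed horizon.
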